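# Designing the Dictionary for IV-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of an instrumental variables (IV) estimator with a LASSO first stage includes a complexity cost that depends on the dictionary. Ma, Navjeevan, and Salahub (2026) show how to choose the best dictionary from a given list. We ask which of all dictionaries is best, and whether another estimator could do better. Suppose that some member of an arbitrary set of candidate instruments has strength $m$, that the set has Gaussian width $w=o(m)$, and that the errors are Gaussian with unknown dependence across observations. We construct a dictionary of averaged candidates on which IV-LASSO is rate minimax among all estimators. When $w^2/m$ tends to zero or infinity, it attains the exact asymptotic minimax risk, $\sigma_\varepsilon^2/m^2+\sigma_{\varepsilon v}^2w^4/m^4$. No sparsity, eigenvalue, or beta-min condition is needed. We also show that under unknown dependence the complexity cost, with its exact constant, is a second-order lower bound for every estimator. In a sparse example, the original dictionary misses the root-$n$ rate at every penalty, while the new one is efficient.

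## 1 Introduction

A researcher who fits an IV first stage by LASSO must first write down a dictionary of technical instruments. Ma, Navjeevan, and Salahub (2026), henceforth MNS, show that this choice affects the approximate mean squared error (MSE) of the IV estimator through an approximation cost and a complexity cost. The latter grows with the square of the effective dimension of the LASSO fit. Their criterion picks the best dictionary and penalty from a fixed list. It assumes independent errors, and every entry of the list must satisfy sparsity, eigenvalue, and partial beta-min conditions.

A selection rule can only be as good as its list. Suppose the dictionary consists of many noisy copies of a few strong instruments. The LASSO then has many nearly equivalent ways to fit the signal, and it prefers those that also fit the noise. Section 4 gives such a design, exactly sparse and strongly identified, in which IV-LASSO misses the root-$n$ rate by a power of $n$ at every penalty. There the remedy is easy to guess: use averages of the copies. Is there a remedy for every set of instruments, and how small can it make the complexity cost?

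Existing remedies change the estimator. Limited information maximum likelihood and bias correction remove the leading many-instrument bias (Donald and Newey, 2001), as do sample splitting (Belloni et al., 2012) and jackknife methods (Mikusheva and Sun, 2022; Ligtenberg, 2026). All of them use knowledge of which errors are independent. They leave open whether the complexity cost can be avoided without that knowledge.

This paper answers these questions. We take any set $\mathcal T$ of normalized candidate instruments, such as all sparse combinations of the columns of a given dictionary. We assume only that one candidate has inner product at least $m$ with the true first stage. The error covariance matrices are unknown, with bounded operator norms. If $w=o(m)$ is the Gaussian width of $\mathcal T$, the minimax MSE over all estimators has the order of

$$
S(m,w):=\frac{\sigma_\varepsilon^2}{m^2}+\frac{\sigma_{\varepsilon v}^2w^4}{m^4}. \tag{1.1}
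$$

It is asymptotically equal to $S(m,w)$ whenever one term dominates. IV-LASSO attains it on a dictionary that depends only on $\mathcal T$. Formula (1.1) consists of the leading variance and squared-bias terms of two-stage least squares (Nagar, 1959), with $w^2$ in place of the number of instruments.

The main step is geometric. The LASSO residual is a projection onto a convex set, and the effective dimension reflects the curvature of that set. We round the set so that each effective dimension beyond the first uses up a fixed amount of the $\ell_1$ penalty. The penalty is part of the IV denominator, so the ratio of complexity to first-stage fit is then bounded whatever the data. This property yields a contraction inequality that controls the exact MSE under any dependence in our class.

Our results extend the analysis of full-sample IV-LASSO in Belloni et al. (2012) and MNS to arbitrary designs and unknown dependence, and they supply lower bounds for the complexity cost. The impossibility results of Mikusheva and Sun (2022) and Ligtenberg (2026) concern testing with a known error covariance and a linear space of instruments. Spiess (2017) and Andrews and Mikusheva (2026) improve on two-stage least squares for a given instrument set. Our main lower bound adapts the nonidentification of the Gaussian errors-in-variables model (Reiersøl, 1950).

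The construction also draws on earlier ideas. Abernethy et al. (2014) relate the Hessian trace of a Gaussian-smoothed support function to Gaussian width. We smooth with the Ornstein–Uhlenbeck semigroup, as in Stein's method (Barbour, 1990). The resulting columns resemble bagged selections (Bühlmann and Yu, 2002), and Chen et al. (2022) use bagging to avoid sample splitting with independent data. The closest geometric work we know is Caselles et al. (2010), on convex Cheeger sets in Gauss space.

Section 2 describes the model, Section 3 gives the main results, and Section 4 applies them to sparse designs. The appendices contain the proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\Delta$ for the Laplacian. Throughout, $G\sim N(0,I_n)$, $N\sim N(0,1)$, and $U\sim\mathrm{Unif}(0,1)$ are independent of each other and of the data.

## 2 Model and Setup

As in MNS, we condition on the instruments and consider one endogenous regressor. The researcher observes $y,x\in\mathbb R^n$ with

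$$
y=\beta x+\varepsilon,\qquad x=\Pi+v, \tag{2.1}
$$

where $\Pi$ is nonrandom. Write $H:=\|\Pi\|^2/n$, and fix positive constants $\sigma_\varepsilon,\sigma_v,\sigma_{\varepsilon v}$ with $\sigma_{\varepsilon v}<\sigma_\varepsilon\sigma_v$.

**Assumption 1 (Gaussian Errors with Unknown Dependence).** *The vector $(\varepsilon,v)\in\mathbb R^{2n}$ is centered Gaussian with nonsingular covariance, and*

$$
\|\operatorname{Var}(\varepsilon)\|\le\sigma_\varepsilon^2,\qquad \|\operatorname{Var}(v)\|\le\sigma_v^2,\qquad \|\operatorname{Cov}(\varepsilon,v)\|\le\sigma_{\varepsilon v}.
$$

The independent homoskedastic errors of MNS meet these bounds with equality. The assumption also allows heteroskedasticity, clusters of bounded size with unknown membership, and weak serial or spatial dependence.

### 2.1 Candidate Instruments and Worst-Case Risk

Let $\mathcal T$ be a known compact subset of the unit ball of $\mathbb R^n$ that contains a unit vector. Define

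$$
f(a):=\max_{z\in\mathcal T}|z'a|,\qquad w:=\mathbb E f(G).
$$

The function $f$ is a one-Lipschitz seminorm, and the Gaussian width satisfies $w\ge\sqrt{2/\pi}$.

**Assumption 2 (One Relevant Candidate).** *We have $f(\Pi)\ge m$ and $|\beta|\le1$.*

For a unit vector $z$, $(z'\Pi)^2$ is the population explained sum of squares when $z$ is the only instrument. Strong identification corresponds to $m^2\asymp n$. The part of $\Pi$ that the best candidate leaves unexplained is unrestricted.

Let $R(\tilde\beta)$ be the supremum of the exact MSE $\mathbb E(\tilde\beta-\beta)^2$ over all models satisfying Assumptions 1 and 2. Let $R^*$ be the infimum of $R(\tilde\beta)$ over all estimators, including randomized ones.

### 2.2 Dictionaries and the Effective Dimension

A dictionary is a compact set $\mathcal D\subset\mathbb R^n$ of columns, which need not have equal norms. As in Chandrasekaran et al. (2012), it may be infinite. The LASSO minimizes

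$$
\frac12\Big\|x-\sum_{z\in\mathcal D}\pi_z z\Big\|^2+\lambda\|\pi\|_1
$$

over finitely supported $\pi$. Our $\lambda$ is $n$ times the penalty in MNS.

Define the residual set $\mathcal K:=\{a:|z'a|\le1\text{ for all }z\in\mathcal D\}$. By convex duality, the fit is $\widehat\Pi=\mu(x):=x-P_{\lambda\mathcal K}(x)$, where $P$ denotes Euclidean projection, and

$$
x'\widehat\Pi=\|\widehat\Pi\|^2+\lambda\|\widehat\pi\|_1,\qquad \lambda\|\widehat\pi\|_1=\max_{a\in\lambda\mathcal K}a'\widehat\Pi. \tag{2.2}
$$

The IV-LASSO estimator is $\widehat\beta:=\widehat\Pi'y/\widehat\Pi'x$, with $\widehat\beta:=0$ if $\widehat\Pi=0$.

The map $\mu$ is one-Lipschitz, so the effective dimension $d:=\operatorname{div}\mu(x)$ exists almost everywhere. For a finite dictionary it agrees almost everywhere with the rank used by MNS (Tibshirani and Taylor, 2012).

## 3 Main Results

We construct the dictionary and bound its effective dimension in Theorem 1. Theorem 2 shows that the resulting estimator is minimax, and Theorem 3 gives a second-order lower bound.

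### 3.1 The Smoothed Dictionary

Set $\gamma:=(1+w^{-1/2})^{1/2}$ and

$$
F(a):=\mathbb E\exp\big\{f\big(Ua+\sqrt{1-U^2}\,G\big)\big\},\qquad \mathcal K_0:=\{a:F(a)\le e^{\sqrt w}F(0)\}.
$$

The *smoothed dictionary* is

$$
\mathcal D_{\mathcal T}:=\left\{\frac{\nabla F(a)}{\gamma\,a'\nabla F(a)}:a\in\partial\mathcal K_0\right\}. \tag{3.1}
$$

Lemma B.1 shows that it is well defined and has residual set $\gamma\mathcal K_0$. The gradient of $f$ at a response is the best-fitting member of $\pm\mathcal T$. Each column in (3.1) is therefore a rescaled weighted average of the candidates selected under random perturbations of a response.

**Theorem 1 (A Dictionary That Controls Its Complexity).** *For every $\mathcal T$ and $\lambda>0$, the LASSO on $\mathcal D_{\mathcal T}$ satisfies:*

*(i) $d\le1+\|\widehat\pi\|_1/\lambda$ for almost every response $x$;*

*(ii) $\|\widehat\Pi\|\ge f(x)-\lambda(w+10\sqrt w)$ for every response $x$.*

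*Conversely, suppose that some dictionary and penalty satisfy (i), and that $\|\widehat\Pi\|\ge f(x)-\lambda\bar w$ for every $x$. Then $\bar w\ge w-1$.*

Part (i) does the work of a beta-min condition, but it is a property of the dictionary and places no restriction on $\Pi$. Part (ii) bounds the loss of fit that this property requires. The converse shows that the leading constant in that loss is optimal as $w\to\infty$.

To see the effect on the MNS criterion $\widehat S$, put $W:=w+13\sqrt w$ and suppose $f(x)>\lambda W$. Then $\|\widehat\Pi\|\ge2\lambda$, so (2.2) and part (i) give $x'\widehat\Pi\ge\lambda^2(d+1)$. Hence

$$
\frac{\widehat S}{n}
=\frac{\widehat\sigma_\varepsilon^2\|\widehat\Pi\|^2+\widehat\sigma_{\varepsilon v}^2(d^2+d)}{(x'\widehat\Pi)^2}
\le\frac{\widehat\sigma_\varepsilon^2}{\{f(x)-\lambda W\}^2}+\frac{\widehat\sigma_{\varepsilon v}^2}{\lambda^4}.
$$

On this dictionary, the penalty alone caps the complexity cost.

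### 3.2 The Minimax Risk

Define

$$
\lambda(m):=\frac{m}{W+(mW)^{1/3}}. \tag{3.2}
$$

Neither this penalty nor the dictionary uses the constants in Assumption 1.

**Theorem 2 (IV-LASSO Is Minimax).** *Let $\widehat\beta$ be IV-LASSO on $\mathcal D_{\mathcal T}$ with penalty $\lambda(m)$. Along any sequence of $(n,\mathcal T,m)$ with $w/m\to0$:*

*(i) $R(\widehat\beta)\asymp R^*\asymp S(m,w)$.*

*(ii) If $w^2/m\to0$ or $w^2/m\to\infty$, then*

$$
R(\widehat\beta)=\{1+o(1)\}R^*=\{1+o(1)\}\left(\frac{\sigma_\varepsilon^2}{m^2}+\frac{\sigma_{\varepsilon v}^2w^4}{m^4}\right).
$$

*Both conclusions also hold with $\mathcal D_{\mathcal T}$ replaced by a suitable finite subset.*

When $w^2=o(m)$, searching over $\mathcal T$ is free: the risk is that of a researcher who knows which candidate is relevant. When $w^2\gg m$, the complexity cost dominates, and no bias correction or sample split lowers even its constant. When $w^2\asymp m$, we determine only the rate.

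The least favorable first stage behind the second term is dense, and its norm can be much larger than $m$. The next result shows that the complexity cost is also unavoidable when the first stage is exactly sparse and $H$ is fixed.

**Theorem 3 (The Complexity Cost Is a Second-Order Lower Bound).** *Fix $H>0$. Let $V$ be a known subspace of dimension $s$, where $s\to\infty$ and $s=O(\sqrt n)$. Then*

$$
\inf_{\tilde\beta}\ \sup\ n\,\mathbb E(\tilde\beta-\beta)^2\ \ge\ \frac{\sigma_\varepsilon^2}{H}+\{1-o(1)\}\frac{\sigma_{\varepsilon v}^2s^2}{nH^2}.
$$

*The supremum is over $|\beta|\le1$, $\Pi\in V$ with $\|\Pi\|^2=nH$, and errors satisfying Assumption 1.*

To leading order, the last term is the MNS complexity cost at $d=s$. They derive it for one estimator under independence. Without independence it binds every estimator, even one that knows the relevant instruments.

### 3.3 Feasible Penalty Choice and Non-Gaussian Errors

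The strength $m$ can be replaced by a randomly rounded version of $f(x)$. Define

$$
\widehat m:=\big(1+U+\big\lceil\sqrt{f(x)}-U\big\rceil\big)^2.
$$

**Proposition 1 (Unknown Strength).** *Consider a sequence of models satisfying Assumption 1 and $|\beta|\le1$. Put $m:=f(\Pi)$, and suppose $w/m\to0$. The MSE of IV-LASSO on $\mathcal D_{\mathcal T}$ with penalty $\lambda(\widehat m)$ is $O\{S(m,w)\}$. It is at most $\{1+o(1)\}S(m,w)$ if $w^2/m\to0$ or $w^2/m\to\infty$.*

The rate of convergence does not require Gaussian errors.

**Proposition 2 (Non-Gaussian Errors).** *Suppose $\mathbb E\phi(\varepsilon)\le\mathbb E\phi(\sigma_\varepsilon G)$ and $\mathbb E\phi(v)\le\mathbb E\phi(\sigma_vG)$ for every convex $\phi$. The joint law of $(\varepsilon,v)$ is otherwise arbitrary. Let $\sigma:=\sigma_\varepsilon+\sigma_v$, and suppose $r:=f(\Pi)-\lambda W>0$. Then IV-LASSO on $\mathcal D_{\mathcal T}$ satisfies*

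$$
\mathbb P(|\widehat\beta-\beta|\ge\delta)\le\frac{2\sigma}{\lambda\sqrt\delta}+\frac{4\sigma}{r\delta},\qquad0<\delta\le1.
$$

*In particular, if $f(\Pi)\ge m$, $w/m\to0$, and $\lambda=\lambda(m)$, then $\widehat\beta-\beta=O_p(1/m+w^2/m^2)$.*

Theorem 1.1 of van Handel (2025) states that a centered vector whose unit projections have tails at most $2e^{-t^2/2}$ is dominated in this sense by a universal multiple of $G$. Proposition 2 therefore covers all sub-Gaussian error vectors.

## 4 Sparse Designs

We now specialize to the sparse first stages studied by MNS. The comparisons are analytical. Computing the estimator requires a projection onto one smooth convex constraint, and we do not study its numerical cost.

### 4.1 Efficiency without Design Conditions

Given any $p$ columns, let $\mathcal T_s$ be the set of unit vectors spanned by at most $s$ of them. Gaussian concentration over the $\binom ps$ subspaces gives

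$$
w\le\sqrt s+\sqrt{2s\log(ep/s)}.
$$

Suppose $H$ is fixed, some $s$ columns approximate $\Pi$ with squared error $o(n)$, and $s\log(ep/s)=o(\sqrt n)$. Proposition 1 then gives

$$
n\,\mathbb E(\widehat\beta-\beta)^2\le\{1+o(1)\}\sigma_\varepsilon^2/H.
$$

The growth condition is a logarithmic factor stronger than the MNS condition $s=o(\sqrt n)$. In exchange, the columns may be arbitrarily collinear, the errors may be dependent, and no coefficient needs to be large.

Under Assumption 2 the logarithm is necessary. For orthogonal columns with $s=o(p)$, taking the largest Gaussian coordinate in each of $s$ equal blocks shows that the bound on $w$ is asymptotically attained, so $w^2\sim2s\log(p/s)$. If $m^2\asymp n$ and $\sqrt n\ll s\log(p/s)\ll n$, the minimax root MSE is asymptotically $2\sigma_{\varepsilon v}s\log(p/s)/m^2$.

### 4.2 A Dictionary That Fails at Every Penalty

Let $n=s(k+1)$, and let $\{q_{ij}:1\le i\le s,\ 0\le j\le k\}$ be an orthonormal basis. Set

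$$
\mathcal D=\big\{(q_{i0}\pm q_{ij})/\sqrt2:1\le i\le s,\ 1\le j\le k\big\},\qquad \Pi=\sqrt{k+1}\sum_{i=1}^sq_{i0}.
$$

Then $H=1$, and $\Pi$ is a combination of $2s$ columns. Let the pairs $(\varepsilon_i,v_i)$ be independent and centered Gaussian, with variances $\sigma_\varepsilon^2,\sigma_v^2$ and covariance $\sigma_{\varepsilon v}$.

**Proposition 3 (Failure at Every Penalty).** *There is $\nu\in(0,1/2)$ such that the following holds for $s=\lfloor k^\nu\rfloor$ and $k\to\infty$. With probability approaching one, IV-LASSO on $\mathcal D$ satisfies $\widehat\beta-\beta\ge\sqrt{s/n}$ simultaneously for all penalties that give a nonzero fit.*

No rule for choosing the penalty, even one that uses $y$, can repair this dictionary. By Section 4.1, the smoothed dictionary built from its $2s$-sparse combinations attains the efficiency bound.

## References

Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014). Online linear optimization via smoothing. *Conference on Learning Theory*.

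Andrews, I. and A. Mikusheva (2026). AI in econometric theory: An example. arXiv:2610.35831.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields* 84, 297–322.

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bühlmann, P. and B. Yu (2002). Analyzing bagging. *Annals of Statistics* 30, 927–961.

Caselles, V., M. Miranda, and M. Novaga (2010). Total variation and Cheeger sets in Gauss space. *Journal of Functional Analysis* 259, 1491–1516.

Chandrasekaran, V., B. Recht, P. Parrilo, and A. Willsky (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics* 12, 805–849.

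Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems* 35.

Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. *Econometrica* 69, 1161–1191.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 271–272.

Ligtenberg, J. W. (2026). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

Ma, Y., M. Navjeevan, and B. Salahub (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

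Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27, 575–595.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Spiess, J. (2017). Bias reduction in instrumental variable estimation through first-stage shrinkage. arXiv:1708.06443.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40, 1198–1232.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

## A Notation and Preliminary Facts

Constants $C$ depend only on $\sigma_\varepsilon,\sigma_v,\sigma_{\varepsilon v}$ unless stated otherwise. Write $\chi:=\sigma_{\varepsilon v}/\sigma_v^2$ and $\sigma_e^2:=\sigma_\varepsilon^2-\chi^2\sigma_v^2>0$.

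**Gaussian inequalities.** Let $X$ be Gaussian with $\|\operatorname{Var}(X)\|\le\sigma^2$, and let $\phi$ be one-Lipschitz. For real $t$ and $z>0$,

$$
\mathbb Ee^{t\{\phi(X)-\mathbb E\phi(X)\}}\le e^{t^2\sigma^2/2},\qquad \mathbb P\{\phi(X)\le\mathbb E\phi(X)-z\}\le e^{-z^2/(2\sigma^2)} \tag{A.1}
$$

(Boucheron et al., 2013, Theorems 5.5 and 5.6). If $\phi$ is also convex, then

$$
\mathbb P\{\phi(X)\ge\mathbb E\phi(X)+z\}\le\mathbb P(\sigma N\ge z). \tag{A.2}
$$

Indeed, Gaussian isoperimetry gives this bound around the median (Borell, 1975), and the median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994).

If $X$ is centered, then $\mathbb E\phi(X)\le\mathbb E\phi(\sigma G)$ for every convex $\phi$. This follows by adding independent Gaussian noise and applying Jensen's inequality.

**Integration by parts.** Let $(\varepsilon,X)$ be jointly Gaussian, with $\varepsilon$ centered and $X$ nondegenerate. Let $\phi$ be convex with Lipschitz gradient. Stein's (1981) lemma and $D^2\phi\succeq0$ give

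$$
\mathbb E[\varepsilon'\nabla\phi(X)]=\mathbb E\operatorname{tr}\{\operatorname{Cov}(\varepsilon,X)D^2\phi(X)\}\le\|\operatorname{Cov}(\varepsilon,X)\|\,\mathbb E\Delta\phi(X). \tag{A.3}
$$

**A prior.** The density $g(\beta):=\frac{15}{16}(1-\beta^2)_+^2$ has Fisher information $10$. Consider a regular model for $\beta$ with constant Fisher information $I$. The van Trees inequality states that the Bayes risk under $g$ is at least $1/(I+10)$ (Gill and Levit, 1995).

**Reduction to a subspace.** Fix a subspace $V$, a sign $\varsigma$, and $|\beta|\le1$. In an orthonormal basis of $V$, let the coordinate pairs of $(\varepsilon,v)$ be independent, with variances $\sigma_\varepsilon^2,\sigma_v^2$ and covariance $\varsigma\sigma_{\varepsilon v}$. Independently, on $V^\perp$, set

$$
v=\eta G_1,\qquad\varepsilon=\eta(G_2-\beta G_1).
$$

Here $G_1,G_2$ are independent standard Gaussian vectors and $2\eta^2=\min(\sigma_\varepsilon^2,\sigma_v^2,\sigma_{\varepsilon v})$.

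These errors satisfy Assumption 1. If $\Pi\in V$, the component of $(x,y)$ in $V^\perp$ is $\eta(G_1,G_2)$ for all parameter values, so it serves only as randomization. We call the remaining problem the *$V$-model with sign $\varsigma$*.

## B Proof of Theorem 1

*Step 1: The divergence for $\mathcal K_0$.* Let $u(a):=P_{\mathcal K_0}(a)$ and $\mu_0(a):=a-u(a)$. We claim that almost everywhere

$$
\operatorname{div}\mu_0\le1+\gamma^2u'\mu_0. \tag{B.1}
$$

The divergence is zero in the interior of $\mathcal K_0$, and the boundary is a null set. Outside $\mathcal K_0$, Lemma B.1 gives $\nabla F(u)\ne0$, so

$$
\mu_0(a)=\kappa(a)\nabla F(u(a)),\qquad\kappa:=\|\mu_0\|/\|\nabla F(u)\|.
$$

The function $\kappa$ is differentiable wherever $u$ is. Moving $a$ in the direction $\nabla F(u)$ leaves $u$ fixed and increases $\kappa$ at unit rate. Thus $\nabla\kappa'\nabla F(u)=1$. Since $\|Du\|\le1$ and $D^2F\succeq0$,

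$$
\operatorname{div}\mu_0=1+\kappa\operatorname{tr}\{D^2F(u)Du\}\le1+\kappa\Delta F(u).
$$

Lemma B.1(i) bounds the last expression by $1+\gamma^2\kappa\,u'\nabla F(u)$, which proves (B.1).

*Step 2: Part (i).* The fit on $\mathcal D_{\mathcal T}$ is $\mu(x)=\gamma\lambda\,\mu_0\{x/(\gamma\lambda)\}$. By (B.1) and (2.2),

$$
d\le1+(x-\widehat\Pi)'\widehat\Pi/\lambda^2=1+\|\widehat\pi\|_1/\lambda.
$$

*Step 3: Part (ii).* We have $f(x)\le\|\widehat\Pi\|+f(x-\widehat\Pi)$ and $x-\widehat\Pi\in\lambda\gamma\mathcal K_0$. Apply Lemma B.1(ii).

*Step 4: The converse.* Take the response $x=\lambda G$. By (2.2), Stein's lemma, and (i),

$$
\mathbb E\|\widehat\Pi\|^2+\lambda\mathbb E\|\widehat\pi\|_1=\mathbb E[x'\widehat\Pi]=\lambda^2\mathbb Ed\le\lambda^2+\lambda\mathbb E\|\widehat\pi\|_1.
$$

Hence $\lambda\ge\mathbb E\|\widehat\Pi\|\ge\lambda(w-\bar w)$. ∎

### B.1 Supporting Lemma

**Lemma B.1 (The Smoothed Residual Set).** *The function $F$ is even, log-convex, and twice continuously differentiable. Moreover:*

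*(i) On $\partial\mathcal K_0$, $a'\nabla F(a)>0$ and $\Delta F(a)\le\gamma^2a'\nabla F(a)$.*

*(ii) $\{f\le\sqrt w\}\subseteq\gamma\mathcal K_0\subseteq\{f\le w+10\sqrt w\}$.*

*(iii) $\mathcal D_{\mathcal T}$ is compact and has residual set $\gamma\mathcal K_0$.*

*Proof.* Evenness follows from the symmetry of $f$ and $G$. Log-convexity follows from Hölder's inequality.

Put $\phi:=e^f$, $X_\alpha:=\alpha a+\sqrt{1-\alpha^2}\,G$, and $F_\alpha(a):=\mathbb E\phi(X_\alpha)$, so that $F=\int_0^1F_\alpha\,d\alpha$. For $\alpha<1$, the function $F_\alpha$ is smooth, and

$$
\nabla F_\alpha=\alpha\mathbb E\nabla\phi(X_\alpha),\qquad D^2F_\alpha=\frac{\alpha^2}{\sqrt{1-\alpha^2}}\mathbb E[\nabla\phi(X_\alpha)G'].
$$

We have $\|\nabla\phi(a)\|\le e^{\|a\|}$ almost everywhere. These derivatives are therefore dominated by an integrable function of $\alpha$, locally uniformly in $a$, and so $F\in C^2$. Differentiating in $\alpha$ gives $\Delta F_\alpha-a'\nabla F_\alpha=-\alpha\,\partial_\alpha F_\alpha$. Integration by parts over $(0,1)$ yields

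$$
\Delta F-a'\nabla F=F-e^f\le F. \tag{B.2}
$$

On $\partial\mathcal K_0$, convexity of $\log F$ gives

$$
a'\nabla F(a)/F(a)\ge\log F(a)-\log F(0)=\sqrt w.
$$

Together with (B.2), this proves (i).

The triangle inequality gives $F(a)\le e^{f(a)}F(0)$, which proves the first inclusion in (ii). For the second, (A.1) gives $F(0)\le\mathbb Ee^{f(G)}\le e^{w+1/2}$. By Jensen's inequality,

$$
F(a)\ge\int_0^1e^{\alpha f(a)}d\alpha\ge\frac{e^{f(a)}}{1+f(a)}\ge e^{f(a)-\sqrt{f(a)}}.
$$

Thus $f-\sqrt f\le w+\sqrt w+1/2$ on $\mathcal K_0$, which implies $f\le(\sqrt w+3/2)^2$. Since $\gamma\le1+1/(2\sqrt w)$ and $w\ge\sqrt{2/\pi}$, we have $\gamma(\sqrt w+3/2)^2\le w+10\sqrt w$.

Finally, $F(a)$ depends only on the projection of $a$ onto the span of $\mathcal T$. The section of $\mathcal K_0$ by that span is compact by (ii), so $\mathcal D_{\mathcal T}$ is compact. Its constraints are exactly the supporting half-spaces of $\gamma\mathcal K_0$, which proves (iii). ∎

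## C Proof of Theorem 2

Put $q:=(W^2/m)^{1/3}$, $\lambda:=\lambda(m)$, and $r:=m-\lambda W$. Then

$$
r=\frac m{1+q},\qquad\frac1{\lambda^2}=\frac{q(1+q)^2}{m}. \tag{C.1}
$$

Since $W\asymp w=o(m)$, we have $m\to\infty$ and $q^3=o(m)$. Hence $\lambda\to\infty$, and $r\ge m^{2/3}$ eventually. Jensen's inequality gives $\mathbb Ef(x)\ge m$. Lemma C.2 therefore applies eventually for any fixed $(t,\theta)$, with remainder $o(m^{-2})$.

*Step 1: Upper bounds.* Taking $t=1$ and $\theta=1/2$ in Lemma C.2 gives

$$
R(\widehat\beta)\le C(1+q^6)/m^2\le CS(m,w).
$$

If $w^2/m\to0$, then $r\sim m$ and $\lambda^{-4}=o(m^{-2})$. Take the upper limit along the sequence, then let $t\to\infty$, and then let $\theta\to0$. This gives $\limsup m^2R(\widehat\beta)\le\sigma_\varepsilon^2$.

If $w^2/m\to\infty$, then $W\sim w$, $\lambda^{-2}\sim w^2/m^2$, and $r^{-2}=o(\lambda^{-4})$. Take the upper limit and then let $t\to0$. This gives $\limsup(m/w)^4R(\widehat\beta)\le\sigma_{\varepsilon v}^2$.

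*Step 2: The variance lower bound.* Let $\Pi=mz$ for a unit vector $z\in\mathcal T$. Let $\varepsilon\sim N(0,\sigma_\varepsilon^2I)$ and $v\sim N(0,\zeta^2I)$ be independent. The information for $\beta$ is $(m^2+n\zeta^2)/\sigma_\varepsilon^2$. Letting $\zeta\to0$ in the van Trees inequality gives

$$
R^*\ge(m^2/\sigma_\varepsilon^2+10)^{-1}. \tag{C.2}
$$

*Step 3: The complexity lower bound.* Suppose $w\ge16$. Set

$$
V:=\operatorname{span}\mathcal T,\qquad\omega:=\frac m{w-\sqrt w},\qquad b:=\frac{\sigma_{\varepsilon v}}{\omega^2+\sigma_v^2}.
$$

Eventually $b\le1$. In the $V$-model with sign $\varsigma$, take $\beta=-\varsigma b$ and draw $\Pi=\omega P_VG$. After integrating out $\Pi$, the coordinate pairs of $(x,y)$ in $V$ are independent and centered Gaussian, with

$$
\operatorname{Var}(x_j)=\omega^2+\sigma_v^2,\qquad\operatorname{Cov}(x_j,y_j)=0,\qquad\operatorname{Var}(y_j)=\sigma_\varepsilon^2-b\sigma_{\varepsilon v}.
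$$

The two signs thus give the same law of the data.

Truncate any estimator to $[-b,b]$, which does not increase its loss at $\beta=\pm b$. Its average risk under the two mixtures is at least $b^2$. By (A.1), Assumption 2 fails with prior probability at most $e^{-w/2}$, and on that event the loss is at most $4b^2$. Therefore

$$
R^*\ge b^2(1-4e^{-w/2}). \tag{C.3}
$$

Here $b\asymp w^2/m^2$, and $b\sim\sigma_{\varepsilon v}w^2/m^2$ if $w\to\infty$. When $w<16$, the bound (C.2) already has the order of $S(m,w)$. Combining (C.2) and (C.3) with Step 1 proves (i) and (ii).

*Step 4: Finite dictionaries.* By compactness within the span of $\mathcal T$, some finite subset of $\mathcal D_{\mathcal T}$ has a residual set that contains $\gamma\mathcal K_0$ and lies within Hausdorff distance $\lambda^{-3}$ of it. Let $\tilde\Psi$ be the function in (C.4) for this subset. Then $\tilde\Psi\le\Psi\le\tilde\Psi+\lambda^{-2}$.

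In the proof of Lemma C.2, the inclusion (C.8) holds with $\tilde\Psi$ in place of $\Psi$. The resulting events imply $\Psi(x^\pm)\ge\Psi(x)-\lambda^{-2}$. Because $\lambda^{-2}\le\delta/\sigma_{\varepsilon v}$ there, this replaces $r$ by $r-1/(t\sigma_{\varepsilon v})$. The bound (C.9) still holds, since the residual set has only grown. Step 1 is therefore unchanged. ∎

### C.1 Supporting Lemmas

Let $\mu$ be the LASSO map for $\mathcal D_{\mathcal T}$ at any penalty $\lambda>0$. Define

$$
\psi(a):=\{\|\mu(a)\|^2+\lambda^2\}^{1/2},\qquad\Psi:=\psi-2\lambda. \tag{C.4}
$$

**Lemma C.1 (Contraction).** *The function $\Psi$ is convex and one-Lipschitz, has Lipschitz gradient $\mu/\psi$, and satisfies $\Psi\ge f-\lambda W$. Moreover:*

*(i) Suppose Assumption 1 holds. If $t,\delta>0$, $t\delta\le1$, and $\sigma_{\varepsilon v}+t\sigma_\varepsilon^2\le\delta\lambda^2$, then*

$$
\mathbb E\Psi\{(1-t\delta)x\pm t\varepsilon\}\le(1-t\delta)\mathbb E\Psi(x). \tag{C.5}
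$$

*(ii) For $a\in\mathbb R^n$ and $0\le\alpha\le1$,*

$$
\mathbb E\Psi\big(\alpha a+\lambda\sqrt{1-\alpha^2}\,G\big)\le\alpha\Psi(a). \tag{C.6}
$$

*Proof.* The function $\|\mu\|$ is the distance to a convex set, and $\nabla\|\mu\|^2=2\mu$. These facts and Theorem 1(ii) give the first assertions.

Almost everywhere, $\Delta\Psi=d/\psi-\|\mu\|^2/\psi^3\le d/\psi$. Theorem 1(i) and (2.2) give $a'\mu-\lambda^2d\ge\|\mu\|^2-\lambda^2$. Since $\psi\ge\lambda$,

$$
a'\nabla\Psi-\lambda^2\Delta\Psi\ge\psi-2\lambda^2/\psi\ge\Psi. \tag{C.7}
$$

For (i), it suffices to treat the plus sign, because Assumption 1 is invariant under $\varepsilon\mapsto-\varepsilon$. For $0\le h<t$, let $x_h:=(1-h\delta)x+h\varepsilon$. This vector is nondegenerate, and

$$
\frac{dx_h}{dh}=\frac{\varepsilon-\delta x_h}{1-h\delta},\qquad\|\operatorname{Cov}(\varepsilon,x_h)\|\le\sigma_{\varepsilon v}+t\sigma_\varepsilon^2\le\delta\lambda^2.
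$$

By (A.3) and (C.7),

$$
(1-h\delta)\frac d{dh}\mathbb E\Psi(x_h)\le\delta\,\mathbb E[\lambda^2\Delta\Psi(x_h)-x_h'\nabla\Psi(x_h)]\le-\delta\,\mathbb E\Psi(x_h).
$$

Thus $\mathbb E\Psi(x_h)/(1-h\delta)$ is nonincreasing, and (C.5) follows by continuity at $h=t$.

For (ii), let $X_\alpha$ be the argument of $\Psi$ in (C.6). For $0<\alpha<1$, Stein's lemma and (C.7) give

$$
\alpha\frac d{d\alpha}\mathbb E\Psi(X_\alpha)=\mathbb E[X_\alpha'\nabla\Psi(X_\alpha)-\lambda^2\Delta\Psi(X_\alpha)]\ge\mathbb E\Psi(X_\alpha).
$$

So $\mathbb E\Psi(X_\alpha)/\alpha$ is nondecreasing, with limit $\Psi(a)$ at $\alpha=1$. The case $\alpha=0$ follows by continuity. ∎

**Lemma C.2 (A Finite-Sample Risk Bound).** *Suppose Assumption 1 holds, $|\beta|\le1$, and $0<r\le\mathbb Ef(x)-\lambda W$. Fix $t>0$ and $\theta\in(0,1)$. If $\lambda^2\ge t(\sigma_{\varepsilon v}+t\sigma_\varepsilon^2)$, then*

$$
\mathbb E(\widehat\beta-\beta)^2\le\frac{(\sigma_{\varepsilon v}+t\sigma_\varepsilon^2)^2}{\lambda^4}+\frac1{r^2}\left\{\frac{(\sigma_\varepsilon+\sigma_v/t)^2}{(1-\theta)^2}+\frac{4\sigma_v^2}{\theta^2t^2}\right\}+Cwe^{-r^2/C},
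$$

*where $C$ may also depend on $t$ and $\theta$.*

*Proof. Step 1: A tail bound.* Let $\delta_0:=(\sigma_{\varepsilon v}+t\sigma_\varepsilon^2)/\lambda^2$ and $\delta\in[\delta_0,1/t]$. Put $x^\pm:=x+t(\pm\varepsilon-\delta x)$.

If $|\widehat\beta-\beta|\ge\delta$, then $(\pm\varepsilon-\delta x)'\widehat\Pi\ge0$ for one of the signs. This also holds when $\widehat\Pi=0$. Since $\nabla\Psi(x)$ is a positive multiple of $\widehat\Pi$, convexity gives

$$
\{|\widehat\beta-\beta|\ge\delta\}\subseteq\{\Psi(x^+)\ge\Psi(x)\}\cup\{\Psi(x^-)\ge\Psi(x)\}. \tag{C.8}
$$

By Lemma C.1, $\mathbb E\Psi(x)-\mathbb E\Psi(x^\pm)\ge t\delta\,\mathbb E\Psi(x)\ge t\delta r$. On each event on the right of (C.8), either $\Psi(x^\pm)$ exceeds its mean by at least $(1-\theta)t\delta r$, or $\Psi(x)$ falls below its mean by at least $\theta t\delta r$.

Since $\|\operatorname{Var}(x^\pm)\|\le(\sigma_v+t\sigma_\varepsilon)^2$, inequalities (A.1) and (A.2) yield

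$$
\mathbb P(|\widehat\beta-\beta|\ge\delta)\le2\mathbb P(\tau_1N\ge\delta)+2e^{-\delta^2/(2\tau_2^2)},\qquad\tau_1:=\frac{\sigma_\varepsilon+\sigma_v/t}{(1-\theta)r},\quad\tau_2:=\frac{\sigma_v}{\theta tr}.
$$

Integrating against $2\delta\,d\delta$ gives

$$
\mathbb E\min(|\widehat\beta-\beta|,1/t)^2\le\delta_0^2+\tau_1^2+4\tau_2^2.
$$

*Step 2: Large errors.* By Lemma B.1(ii), $\pm\lambda\sqrt w\,\varepsilon/f(\varepsilon)\in\lambda\gamma\mathcal K_0$ almost surely. Hence (2.2) gives $\lambda\sqrt w\,|\varepsilon'\widehat\Pi|\le f(\varepsilon)\,x'\widehat\Pi$. Allowing for a zero fit,

$$
|\widehat\beta-\beta|\le1+\frac{f(\varepsilon)}{\lambda\sqrt w}. \tag{C.9}
$$

We have $\mathbb Ef(\varepsilon)^4\le\sigma_\varepsilon^4\mathbb Ef(G)^4\le Cw^4$, and $\lambda$ is bounded below. Step 1 at $\delta=1/t$ and the Cauchy–Schwarz inequality therefore bound the contribution of $\{|\widehat\beta-\beta|>1/t\}$ by $Cwe^{-r^2/C}$. ∎

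## D Proof of Theorem 3

Put $m^2:=nH$, and work in the $V$-model, identifying $V$ with $\mathbb R^s$. Independently draw $\beta$ from $g$, a uniform sign $\varsigma$, and $\Pi$ uniformly from the sphere of radius $m$. Write $\varepsilon=\varsigma\chi v+e$, with $e\sim N(0,\sigma_e^2I_s)$ independent of $(v,\beta,\varsigma,\Pi)$. Let $\xi:=x'\varepsilon/\|x\|^2$ be the error of two-stage least squares.

*Step 1: The Bayes risk is at least $\mathbb E\xi^2-10\,\mathbb E\xi^4$.* Use a subscript $\perp$ for components orthogonal to $x$. The data are determined by

$$
x,\qquad y_\perp=\varsigma\chi v_\perp+e_\perp,\qquad Y:=x'y/\|x\|^2=\beta+\xi.
$$

By rotation invariance, $v_\perp$ is symmetric given $(x,x'v)$. Hence $(x,x'v,y_\perp)$ is independent of $(\beta,\varsigma,x'e/\|x\|)$. Conditional on the former triple, $\xi$ is symmetric and independent of $\beta$.

Reveal this triple and $c:=|\xi|$, which can only lower the Bayes risk. Then $Y$ has density $(g_++g_-)/2$, where $g_\pm:=g(\cdot\mp c)$. The conditional Bayes risk is

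$$
c^2-c^2\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\ \ge\ c^2-c^2\int(\sqrt{g_+}-\sqrt{g_-})^2\ \ge\ c^2-10c^4.
$$

The last inequality uses $\int\{(\sqrt g)'\}^2=10/4$.

*Step 2: Moments of $\xi$.* For $s\ge5$, apply Stein's lemma twice, using

$$
\sum_{i,j}\partial_i\partial_j\frac{x_ix_j}{\|x\|^4}=\frac{(s-3)(s-4)}{\|x\|^4}.
$$

This gives

$$
\mathbb E\xi^2=\sigma_\varepsilon^2\mathbb E\|x\|^{-2}+\sigma_{\varepsilon v}^2(s-3)(s-4)\mathbb E\|x\|^{-4}.
$$

Since $\mathbb E\|x\|^2=m^2+s\sigma_v^2$ and $s=O(m)$, Jensen's inequality yields

$$
\mathbb E\xi^2\ge\frac{\sigma_\varepsilon^2}{m^2}+\frac{\sigma_{\varepsilon v}^2s^2}{m^4}-O\Big(\frac s{m^4}\Big).
$$

Next, $\mathbb E(x'\varepsilon)^8\le C(m+s)^8$. Keeping only 17 coordinates of $x$, one of them in the direction of $\Pi$, shows that $\mathbb E\|x\|^{-16}=O(m^{-16})$. By Cauchy–Schwarz, $\mathbb E\xi^4=O(m^{-4})$. Substitute into Step 1, multiply by $n$, and use $s\to\infty$. ∎

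## E Proofs of the Propositions

### E.1 Proof of Proposition 1

Let $M:=\mathbb Ef(x)$. Then $m\le M\le m+\sigma_vw$, so $M\sim m$. By (A.1), the event

$$
\mathcal G:=\big\{\big|\sqrt{f(x)}-\sqrt M\big|\le M^{-1/4}\big\}
$$

fails with probability at most $2\exp\{-\sqrt M/(2\sigma_v^2)\}$.

Since $\widehat m\ge1$, we have $\lambda(\widehat m)\ge1/(2W)$. By (C.9) and Cauchy–Schwarz, $\mathcal G^c$ contributes $o(m^{-2})$ to the MSE.

Now condition on $U$. For large $M$, $\widehat m$ takes at most two values on $\mathcal G$, both determined by $U$ and $M$. It takes only one value unless $U$ lies in a set of probability at most $2M^{-1/4}$. Each such value satisfies $m'=M+O(\sqrt M)$.

By (C.1), $m'-\lambda(m')W\ge(m')^{2/3}$ eventually. Hence, uniformly in $U$,

$$
\lambda(m')\sim\lambda(m),\qquad M-\lambda(m')W\sim m-\lambda(m)W.
$$

Apply Lemma C.2 to each fixed penalty $\lambda(m')$, and add the two bounds when there are two values. The contribution of $\mathcal G$ is at most $1+o(1)$ times the bound used in Step 1 of Appendix C, plus $o(m^{-2})$. That step completes the proof. ∎

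### E.2 Proof of Proposition 2

We may assume $\kappa:=\sigma/(\lambda\sqrt\delta)\le1$. Fix a sign, and define

$$
\Pi_1:=(1-\delta)\Pi,\qquad\xi:=(1-\delta)v\pm\varepsilon,\qquad\Gamma:=\Psi(\Pi)-\Psi(\Pi_1).
$$

The function $B(a):=\Psi(\Pi_1+a)-\Psi(\Pi_1)-a'\nabla\Psi(\Pi_1)$ is convex and nonnegative, with $B(0)=0$. By (C.6),

$$
0\le\mathbb EB\big(\lambda\sqrt{2\delta-\delta^2}\,G\big)\le\Gamma-\delta\Psi(\Pi).
$$

Since $\Psi(\Pi)\ge r$, this gives $\Gamma\ge\delta r$.

The vector $\xi$ is a convex combination of $(1-\delta)\sigma v/\sigma_v$ and $\pm\sigma\varepsilon/\sigma_\varepsilon$. Also, $B(\alpha a)\le\alpha B(a)$ for $0\le\alpha\le1$. The domination assumption therefore gives

$$
\mathbb EB(\xi)\le\mathbb EB(\sigma G)\le\kappa\Gamma.
$$

The inclusion (C.8) is deterministic, and we use it with $t=1$. Since $\Psi(x)\ge\Psi(\Pi)+v'\nabla\Psi(\Pi)$, the event $\Psi(\Pi_1+\xi)\ge\Psi(x)$ implies

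$$
B(\xi)+|\xi'\nabla\Psi(\Pi_1)|+|v'\nabla\Psi(\Pi)|\ge\Gamma.
$$

The two absolute values have total mean at most $2\sigma$. Markov's inequality bounds the probability of this event by $\kappa+2\sigma/(\delta r)$. Summing over the two signs proves the tail bound, and the rate follows from (C.1). ∎

### E.3 Proof of Proposition 3

In the basis $\{q_{ij}\}$, the error pairs remain independent. Write $\varepsilon=\chi v+e$, with $e$ independent of $v$. The LASSO separates over the $s$ blocks. We suppress the block index, let $j$ range over $1,\ldots,k$, and put $\tau_*:=\frac12\sigma_v\sqrt{\log k}$.

*Step 1: An event that does not involve the penalty.* We require that in every block:

- (a) at least $2\sqrt k$ of the $|v_j|$ exceed $\tau_*+1$, and $k^{-1}\sum_j|v_j|\ge\sigma_v/2$;
- (b) $|x_0|\le2\sqrt k$ and $|\varepsilon_0|\le\chi\tau_*/4$;
- (c) $\big|\sum_{|v_j|>h}e_j\operatorname{sign}(v_j)\big|\le\frac\chi4\sum_{|v_j|>h}|v_j|$ for every $h\ge0$.

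We have $\mathbb P(|v_j|>\tau_*+1)=k^{-1/8+o(1)}$. Binomial and Gaussian tail bounds therefore show that (a) or (b) fails in a given block with probability $O(k^{-c})$, for some $c>0$.

For (c), let $A_\ell$ be the sum of the $\ell$ largest $|v_j|$. Under (a), $A_\ell\ge\ell\tau_*$ for $\ell\le\sqrt k$, and $A_\ell\ge\ell\sigma_v/2$ for all $\ell$. Conditional on such a $v$, property (c) fails with probability at most

$$
\sum_{\ell=1}^k2\exp\left\{-\frac{\chi^2A_\ell^2}{32\sigma_e^2\ell}\right\}=O(k^{-c}),
$$

after reducing $c$ if needed. For $0<\nu<\min(c,1/2)$, all three properties hold in all blocks with probability approaching one.

*Step 2: The fit in one block.* The residual $u$ is the projection of $x$ onto $\{|u_0|+\max_j|u_j|\le\sqrt2\lambda\}$. Write $\mu:=x-u$ and $\tau:=\max_j|u_j|$. Coordinatewise optimality gives

$$
\mu_j=\operatorname{sign}(v_j)(|v_j|-\tau)_+,\qquad|\mu_0|\le|x_0|.
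$$

If $\tau>0$, then $\sum_j|\mu_j|\ge|\mu_0|$. Otherwise, lowering $\tau$ slightly and moving $u_0$ toward $x_0$ by the same amount would preserve feasibility and reduce the distance to $x$.

Let $Q:=\sum_jv_j\mu_j$. If $\tau\ge\tau_*$, then $Q\ge\tau_*\sum_j|\mu_j|\ge\tau_*|\mu_0|$. If $\tau<\tau_*$, then (a) and (b) give $Q\ge2\sqrt k\,\tau_*\ge\tau_*|\mu_0|$. So $|\mu_0|\le Q/\tau_*$ at every penalty.

*Step 3: The IV error.* Integrating (c) over $h>\tau$ gives $|\sum_je_j\mu_j|\le\chi Q/4$. By (b) and Step 2, the contributions of the block satisfy

$$
\varepsilon'\mu\ge\chi Q/2,\qquad x'\mu\le(1+2\sqrt k/\tau_*)Q.
$$

Summing over blocks shows that every nonzero fit has

$$
\widehat\beta-\beta\ge\frac{\chi}{2(1+2\sqrt k/\tau_*)}.
$$

Since $\tau_*\to\infty$, this exceeds $k^{-1/2}\ge\sqrt{s/n}$ for large $k$. ∎
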